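\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,graphicx}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Stochastic Newton methods with momentum and secant corrections: an $\epsilon^{-25/16}$ complexity bound and a matching lower bound under bounded variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonconvex minimization when gradients can be computed accurately but each iteration receives only one noisy sample of the Hessian. For this setting, Yang, He, Wang and Peng proved that cubic regularization with Polyak momentum finds an $(\epsilon_g,\epsilon_H)$-stochastic second-order stationary point in $\gO(\epsilon_g^{-7/4}+\epsilon_H^{-7})$ iterations. With recursive momentum and smooth samples, their bound is $\gO(\epsilon_g^{-5/3}+\epsilon_H^{-5})$. We combine Polyak momentum with secant corrections and an accelerated step, and obtain the bound $\gO(\epsilon_g^{-25/16})+\widetilde\gO(\epsilon_H^{-25/8})$. It requires no smoothness of the samples and only a second moment of their noise, and the dimension enters only through the logarithm in the second term. We also prove that, under bounded variance, the exponent $25/16$ is optimal among randomized methods whose gradient accuracy does not depend on the dimension.
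\end{abstract}

\section{Introduction}\label{sec:intro}
We are concerned with the problem
\begin{align}\label{ucpb}
\min_{x\in\R^n}f(x),
\end{align}
where $f$ is possibly nonconvex and has a Lipschitz continuous Hessian. The goal is an $(\epsilon_g,\epsilon_H)$-second-order stationary point (SOSP), that is, a point $x$ with
\[
\|\nabla f(x)\|\le\epsilon_g,\qquad \lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H .
\]

With exact derivatives, the cubic regularized Newton (CRN) method \cite{NP} needs $\gO(\epsilon_g^{-3/2}+\epsilon_H^{-3})$ iterations, and the exponent $3/2$ is optimal \cite{CDHS}. With gradients alone, and $\nabla f$ Lipschitz, a small gradient costs $\Theta(\epsilon_g^{-7/4})$ evaluations \cite{LL,Zhou,Zhang}. Stochastic CRN (SCRN) methods such as \cite{Trip,CDJ} sample both derivatives. The gradient noise then forces $\Omega(\epsilon_g^{-3})$ samples \cite{Arj}; see also \cite{Chen} for reusable samples.

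Yang, He, Wang and Peng \cite{YHWP} studied the intermediate case of accurate gradients and one Hessian sample per iteration, with the variation of the Hessian and the noise measured in the Frobenius norm. Their Theorem 1 gives the bound $\gO(\epsilon_g^{-7/4}+\epsilon_H^{-7})$ for SCRN with Polyak momentum. Their Theorem 2 gives $\gO(\epsilon_g^{-5/3}+\epsilon_H^{-5})$ for recursive momentum, provided that the samples are Lipschitz on average.

A better exponent for $\epsilon_g$ can be extracted from later work. Adil, Bullins, Sidford and Zhang \cite[Corollary 2]{ABSZ} showed that $n_H$ Hessians of spectral accuracy $\eta$ and $\widetilde\gO(\epsilon_g^{-7/4}(\eta+(n_H\epsilon_g)^{-1})^{1/2})$ gradients suffice for a small gradient. Choosing $\eta=\epsilon_g^{3/14}$, $n_H\approx(\eta\epsilon_g)^{-1}$ and $\widetilde\gO(\eta^{-2})$ samples per Hessian yields $\widetilde\gO(\epsilon_g^{-23/14})$ oracle calls. This is the best dimension-free bound that we can deduce from the literature. For exact Hessians that are Lipschitz in the spectral norm, the trade-off of \cite{ABSZ} is tight up to logarithms \cite{Wu}. The quasi-Newton bounds $\gO(n^{1/4}\epsilon_g^{-13/8})$ \cite{JMP,Mar} and $\gO(n^{1/3}\epsilon_g^{-3/2})$ \cite{MP} grow polynomially with $n$. Table \ref{tab} compares the relevant bounds with ours.

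\begin{table}[htbp]
\centering
\caption{Iteration complexity with $\gO(1)$ accurate gradients and one Hessian sample per iteration. The lower bounds concern methods whose gradient accuracy is independent of $n$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c}
\hline
& iteration complexity & noise moment & smooth samples\\
\hline
SCRN, Polyak momentum \cite{YHWP} & $\gO(\epsilon_g^{-7/4}+\epsilon_H^{-7})$ & third & no\\
SCRN, recursive momentum \cite{YHWP} & $\gO(\epsilon_g^{-5/3}+\epsilon_H^{-5})$ & third & yes\\
\cite{ABSZ} with minibatches (small gradient only) & $\widetilde\gO(\epsilon_g^{-23/14})$ & second & no\\
\hline
Theorem \ref{th:pm} & $\gO(\epsilon_g^{-25/16})+\widetilde\gO(\epsilon_H^{-25/8})$ & second & no\\
Theorem \ref{th:rm} & $\gO(\epsilon_g^{-3/2})+\widetilde\gO(\epsilon_H^{-3})$ & second & yes\\
Theorem \ref{th:lb} with $q=2$ & $\Omega(\epsilon_g^{-25/16})$ & second & no\\
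Theorem \ref{th:lb} with $q=3$ & $\Omega(\epsilon_g^{-153/98})$ & third & no\\
\hline
\end{tabular}}
\end{table}

Our approach rests on the observation that the Hessian estimate has to be accurate only along the steps actually tried. If its error along a trial step exceeds a threshold $\lambda$, a gradient difference detects this, and a secant update removes about $\lambda^2$ from the squared Frobenius error. The number of failed trials is therefore governed by how fast the squared error \emph{grows}. Under Polyak momentum it grows by about $r^{4/3}$ per step of length $r$. An accelerated scheme with $r\approx\sqrt{\epsilon_g}/m$ tolerates $\lambda\approx m^2\sqrt{\epsilon_g}$ and takes $m\epsilon_g^{-3/2}$ steps. The balance $r^{4/3}\approx\lambda^2$ gives $m\approx\epsilon_g^{-1/16}$.

Our contributions are the following.
\begin{itemize}
\item We prove the bound $\gO(\epsilon_g^{-25/16})+\widetilde\gO(\epsilon_H^{-25/8})$ under assumptions weaker than those of \cite[Theorem 1]{YHWP}. Both exponents improve on both theorems of \cite{YHWP}. For smooth samples, the same analysis gives the exponents of exact CRN as a by-product.
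\item We prove a lower bound that matches the term $\epsilon_g^{-25/16}$ under bounded variance. Under the third-moment condition of \cite{YHWP}, it determines the optimal exponent to within $1/784$.
\end{itemize}

Several ingredients are borrowed. The accelerated step is the optimistic quasi-Newton step of Jiang, Mokhtari and Patitucci \cite{JMP}, which builds on the online-to-nonconvex conversion of \cite{CMO}. As in \cite{MP}, the model error is absorbed by the negative term of the optimistic analysis. Learning curvature from rejected trials appears in \cite{JM}. The secant formula is Powell's \cite{Pow}, and a scaled version of it is used in \cite{Mar}. The search for negative curvature is a preconditioned form of the Chebyshev iteration of \cite{AL}. The lower bound uses the gates and random rotation of \cite{CDHS}, the quadratic blocks of Zhou \cite{Zhou}, and rarely informative noise as in \cite{Arj}. What we add is the accounting of secant corrections against sampling error, and a hard instance whose blocks are switched on slowly enough for its Hessian to be Lipschitz in the Frobenius norm.

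Section \ref{sec:nap} fixes the notation and assumptions. Sections \ref{sec:pm} and \ref{sec:rm} describe the methods and their complexity, and Section \ref{sec:lb} states the lower bound. All proofs are in Section \ref{sec:proof}.

\section{Notation and assumptions}\label{sec:nap}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_r$ for the projection onto the ball $\{d:\|d\|\le r\}$. The symbol $\widetilde\gO$ hides logarithmic factors, including those in $n$.

\begin{assumption}\label{asp:basic}
\begin{enumerate}[{\rm (a)}]
\item The function $f$ is bounded below by a finite number $f_{\mathrm{low}}$.
\item The Hessian $\nabla^2f$ is $L$-Lipschitz in the spectral norm and $L_F$-Lipschitz in the Frobenius norm, where $L,L_F>0$.
\item For each $\delta\in(0,1)$ there is a gradient oracle $G_\delta$ with $\E_\zeta[\|G_\delta(x;\zeta)-\nabla f(x)\|^{3/2}]\le\delta^{3/2}$ for all $x$.
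\item There are a Hessian oracle $H$ and a number $\sigma>0$ with $\E_\xi[H(x;\xi)]=\nabla^2f(x)$ and $\E_\xi[\|H(x;\xi)-\nabla^2f(x)\|_F^2]\le\sigma^2$ for all $x$.
\end{enumerate}
\end{assumption}

\begin{remark}
Parts (a)--(c) are as in \cite[Assumption 1]{YHWP}, and (d) follows from the third-moment bound imposed there. After symmetrizing, we may take $H(x;\xi)$ to be symmetric. Part (b) gives, for all $x,s\in\R^n$,
\begin{align}
\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|&\le\tfrac L2\|s\|^2,\label{tay1}\\
\big|f(x+s)-f(x)-\nabla f(x)^Ts-\tfrac12s^T\nabla^2f(x)s\big|&\le\tfrac L6\|s\|^3.\label{tay2}
\end{align}
\end{remark}

We put $\Delta:=f(x^0)-f_{\mathrm{low}}$, where $x^0$ is the starting point. The stationarity measure of \cite{YHWP} is the following.

\begin{definition}
A random point $x$ is an $(\epsilon_g,\epsilon_H)$-stochastic SOSP (SSOSP) if $\E[\|\nabla f(x)\|^{3/2}]\le\epsilon_g^{3/2}$ and $\E[\lambda_{\min}(\nabla^2f(x))^3]\ge-\epsilon_H^3$.
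\end{definition}

Throughout, $\epsilon_g\in(0,1)$ and $\epsilon_H\in(0,1)\cup\{\infty\}$. The value $\epsilon_H=\infty$ means that only a small gradient is sought.

\section{A secant-corrected method with Polyak momentum}\label{sec:pm}
The method keeps a point $x$, a symmetric estimate $M$ of $\nabla^2f(x)$, and a counter $c$. They change only through the two operations below. Every $\xi$ is a fresh sample, and $G(\cdot)$ stands for a fresh call of $G_\delta$.

\begin{itemize}
\item $\textsc{Move}(d)$ performs the momentum update
\begin{align}\label{upd-pm}
M\gets(1-\theta)M+\theta H(x+d;\xi),\qquad x\gets x+d.
\end{align}
\item $\textsc{Correct}(s,\rho,j)$ performs the Powell symmetric Broyden update
\begin{align}\label{psb}
M\gets M+\frac{\rho s^T+s\rho^T}{\|s\|^2}-\frac{(\rho^Ts)\,ss^T}{\|s\|^4}
\end{align}
(skipped if $s=0$) and sets $c\gets c+j$. If now $c\ge20b$, it then \emph{resets} $M\gets H(x;\xi)$ and $c\gets0$.
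\end{itemize}

Given an iteration budget $K$ and an integer $m\ge1$, we set
\begin{align}\label{par1}
\gamma=\frac{\epsilon_H}3,\quad \epsilon=\min\Big\{\frac{\epsilon_g}4,\frac{\gamma^2}{16L}\Big\},\quad R=\sqrt{\frac\epsilon L},\quad r=\frac Rm,\quad \lambda=2LRm^2,\quad p=\frac1{(2K)^3}.
\end{align}
If $\epsilon_H<\infty$, the curvature test uses in addition
\begin{equation}\label{par2}
\begin{gathered}
\kappa=\frac p{3K\sqrt n},\quad \ell=\Big\lceil\log_2\frac2\kappa\Big\rceil,\quad \mu=\max\{\lambda\sqrt\ell,\gamma\},\quad \chi=\sqrt{\frac{3\mu}\gamma},\quad T=\Big\lceil4\chi\log_2\frac{50\chi^2}\kappa\Big\rceil,\\
\Gamma=6\chi(T+1),\quad \nu=\frac{\kappa\mu}{4T\Gamma},\quad \bar\delta=\min\Big\{\frac\epsilon{18},\frac{\nu^2}{4L}\Big\}.
\end{gathered}
\end{equation}
It approximates $\nabla^2f(x)u$ by
\[
D(u):=\frac{L\|u\|}\nu\Big(G\Big(x+\frac{\nu u}{L\|u\|}\Big)-G(x)\Big),\qquad D(0):=0 .
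\]
If $\epsilon_H=\infty$, we set $\ell=1$, $T=0$ and $\bar\delta=\epsilon/18$ instead. In both cases,
\begin{align}\label{par3}
b=\lceil\sigma^2/\lambda^2\rceil+\ell,\qquad \delta=\bar\delta\,(p/(6K))^{2/3}.
\end{align}

\begin{algorithm}[!htbp]
\caption{Secant-corrected stochastic Newton method}\label{alg:main}
\begin{algorithmic}[0]
\State \textbf{Initialize:} $x=x^0$, $M=H(x^0;\xi)$, $c=0$.
\Loop\Comment{one pass is called a \emph{round}}
\State $v\gets0$, $i\gets0$.
\While{$i<m$}
\State Set $\hat g=G(x+v/2)$ and compute
\[
d\in\underset{\|d'\|\le r}{\mathrm{Arg\,min}}\Big\{\hat g^Td'+\frac14(d'-v)^TM(d'-v)+\frac\lambda2\|d'-v\|^2\Big\}.
\]
\State Set $g=G(x+d/2)$, $s=(d-v)/2$ and $\rho=g-\hat g-Ms$.
\If{$\|\rho\|>\lambda\|s\|+8\bar\delta$} $\textsc{Correct}(s,\rho,1)$.
\Else\ $i\gets i+1$, $w^i=x+d/2$, $g^i=g$, $v\gets\Pi_r(v-g/\lambda)$, $\textsc{Move}(d)$.
\EndIf
\EndWhile
\State Set $\bar w=\frac1m\sum_{i=1}^mw^i$ and $\bar g=\frac1m\sum_{i=1}^mg^i$.
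\If{$\|\bar g\|\le3\epsilon$}
\State If $\epsilon_H=\infty$ or Algorithm \ref{alg:nc} returns ``none'', \textbf{return} $\hat x=\bar w$.
\State Otherwise take the returned unit vector $u$, with its sign chosen so that $G(x)^Tu\le0$.
\State Walk to $x+\gamma u/L$ by $\lceil\gamma/(Lr)\rceil$ calls of \textsc{Move} with equal steps.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!htbp]
\caption{Curvature test at $x$}\label{alg:nc}
\begin{enumerate}
\item Draw $u^0$ uniformly from the unit sphere. For $i=0,\dots,\ell-1$, set $\rho=D(u^i)-Mu^i$. If $\|\rho\|>\mu$, call $\textsc{Correct}(u^i,\rho,\ell)$ and restart Step 1. Otherwise set $u^{i+1}=\rho/\|\rho\|$ (or $u^{i+1}=u^i$ if $\rho=0$).
\item If $\lambda_{\min}(M)\le-6\mu$, return a corresponding unit eigenvector. Otherwise set $P=M+9\mu I$.
\item Set $y^{-1}=0$ and draw $y^0$ uniformly from the unit sphere. For $i=0,\dots,T-1$, set
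\[
z=P^{-1/2}y^i,\qquad y^{i+1}=2y^i-2P^{-1/2}(D(z)+\gamma z)-y^{i-1},
\]
and if $\|y^{i+1}\|\ge\Gamma$, return $P^{-1/2}y^{i+1}/\|P^{-1/2}y^{i+1}\|$.
\item Return ``none''.
\end{enumerate}
\end{algorithm}

The method is Algorithm \ref{alg:main}. We count as one \emph{iteration} the initialization, each pass of the while loop, each move of a walk, and each evaluation of $D$. Thus all oracle calls are counted, and an iteration uses at most two gradient calls and one Hessian sample. If the method has not returned after $K$ iterations, it stops with $\hat x=x^0$. The budget has to satisfy
\begin{align}\label{budget}
K\ge43N+J(\ell+T)+506\,b\ln(4K)+\frac{\|\nabla^2f(x^0)\|}\gamma+\sqrt{\frac{\|\nabla f(x^0)\|}\epsilon},
\end{align}
where $N:=m(1+2\Delta L^{1/2}\epsilon^{-3/2})$ and $J:=1+21L^2\Delta\gamma^{-3}$. The right-hand side depends on $K$ only through logarithms.

Our main result is the following. It is proved in Section \ref{subsec:pm}.

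\begin{theorem}\label{th:pm}
Suppose that Assumption \ref{asp:basic} holds. Run Algorithm \ref{alg:main} with \eqref{par1}--\eqref{par3} and
\begin{align}\label{par-pm}
m=\bigg\lceil\max\Big\{\Big(\frac{L_F}L\Big)^{1/3},\Big(\frac{\sigma L_F^2}{L^3R}\Big)^{1/8}\Big\}\bigg\rceil,\qquad \theta=\min\Big\{1,\frac\lambda{2\sigma}\Big\}.
\end{align}
If $K$ satisfies \eqref{budget}, then $\hat x$ is an $(\epsilon_g,\epsilon_H)$-SSOSP of \eqref{ucpb}, and it is an $(\epsilon_g,\epsilon_H)$-SOSP with probability at least $1-(2K)^{-3}$. Condition \eqref{budget} holds for all
\[
K\ge C\Big(\epsilon_g^{-25/16}+\epsilon_H^{-25/8}\ln^{5/4}(2n/\epsilon_H)\Big),
\]
where $C$ depends only on $\Delta,L,L_F,\sigma,\|\nabla f(x^0)\|,\|\nabla^2f(x^0)\|$. The second term is absent if $\epsilon_H=\infty$.
\end{theorem}

\begin{remark}\label{rem:pm}
(i) For $\epsilon_H=\infty$ and $\epsilon_g\to0$, the leading term of \eqref{budget} is $\gO(\Delta L^{3/16}L_F^{1/4}\sigma^{1/8}\epsilon_g^{-25/16})$, with an absolute constant. For $\epsilon_H=\sqrt{\epsilon_g}$ the bound is $\widetilde\gO(\epsilon_g^{-25/16})$, whereas the two theorems of \cite{YHWP} give $\gO(\epsilon_g^{-7/2})$ and $\gO(\epsilon_g^{-5/2})$.

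(ii) We request more accurate gradients than \cite{YHWP} does, as Assumption \ref{asp:basic}(c) permits. Our $1/\delta$ is polynomial in $K$ and the inverse tolerances, and also in $n$ when $\epsilon_H<\infty$. If the error of $G_\delta$ is at most $\delta$ almost surely, the proof works with $\delta=\bar\delta$, which is $\epsilon_g/72$ when $\epsilon_H=\infty$.

(iii) All dependence on $n$ can be removed at the price of a larger exponent for $\epsilon_H$. The bound is then $\gO(\epsilon_g^{-25/16}+\epsilon_H^{-5}\ln(2/\epsilon_H))$, which still improves both terms of \cite[Theorem 1]{YHWP}; see Remark \ref{rem:free}.
\end{remark}

\section{A secant-corrected method with recursive momentum}\label{sec:rm}
Theorem \ref{th:pm} also covers the setting of \cite[Theorem 2]{YHWP}, but in that setting our analysis gives more. The next condition follows from \cite[Assumption 2]{YHWP} by Jensen's inequality.

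\begin{assumption}\label{asp:ms}
For some $L_H>0$ and all $x,y\in\R^n$, we have $\E_\xi[\|H(y;\xi)-H(x;\xi)\|_F^2]\le L_H^2\|y-x\|^2$.
\end{assumption}

We replace \eqref{upd-pm} by the undamped recursive estimator (cf.\ \cite{ZG,YHWP})
\begin{align}\label{upd-rm}
M\gets M+H(x+d;\xi)-H(x;\xi),\qquad x\gets x+d.
\end{align}
The resulting bound is proved in Section \ref{subsec:rm}.

\begin{theorem}\label{th:rm}
Suppose that Assumptions \ref{asp:basic} and \ref{asp:ms} hold. Run Algorithm \ref{alg:main} with \eqref{upd-rm}, \eqref{par1}--\eqref{par3} and $m=\lceil(L_H/L)^{1/3}\rceil$. If $K$ satisfies \eqref{budget}, then $\hat x$ has the two properties stated in Theorem \ref{th:pm}. Condition \eqref{budget} now holds for all
\[
K\ge C\big(\epsilon_g^{-3/2}+\epsilon_H^{-3}\ln^{5/4}(2n/\epsilon_H)\big),
\]
where $C$ may also depend on $L_H$.
\end{theorem}

\section{A lower complexity bound}\label{sec:lb}
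We now consider arbitrary randomized algorithms that access $f$ through $G_\delta$ and $H$. They may query any points, reuse a sample $\xi$ at several points, and output any point. They see a sample only through the answers of the oracle. The following result is proved in Section \ref{subsec:lb}.

\begin{theorem}\label{th:lb}
There is an absolute constant $c_0>0$ with the following property. Let $q\ge2$ and $\Delta,L_F,\sigma>0$, and let $\epsilon_g$ be sufficiently small in terms of these numbers. Let $\delta_0\in(0,1)$ be arbitrary, and let $n$ be sufficiently large in terms of all the preceding numbers. Consider an algorithm on $\R^n$ that calls $G_\delta$ only with $\delta\ge\delta_0$ and makes at most
\[
c_0\,\Delta L_F^{1/2}\epsilon_g^{-3/2}\Big(\frac{\sigma^2}{L_F\epsilon_g}\Big)^{q/(17q-2)}
\]
oracle calls. Then there is an instance satisfying Assumption \ref{asp:basic} with $L=L_F$, $f(0)-f_{\mathrm{low}}\le\Delta$ and $\E_\xi[\|H(x;\xi)-\nabla^2f(x)\|_F^q]\le\sigma^q$ for all $x$, on which the output obeys $\|\nabla f(\hat x)\|>2\epsilon_g$ with probability at least $1/2$. In particular, $\hat x$ is not an $(\epsilon_g,\infty)$-SSOSP.
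\end{theorem}

\begin{remark}
For $q=2$ the bound is $\Omega(\Delta L_F^{7/16}\sigma^{1/8}\epsilon_g^{-25/16})$. It matches Remark \ref{rem:pm}(i) with $L=L_F$ in every parameter. The class of algorithms contains both methods of \cite{YHWP}, and it contains Algorithm \ref{alg:main} with $\epsilon_H=\infty$.

For $q=3$ the exponent is $153/98=25/16-1/784$. Hence, within this class, Theorem \ref{th:rm} fails without Assumption \ref{asp:ms}. We do not close the gap of $1/784$. We also claim no lower bound for exact gradients, and no optimality of the exponents of $\epsilon_H$.
\end{remark}

\section{Proof of the main results}\label{sec:proof}
For the current state of Algorithm \ref{alg:main}, define the error and the potential
\[
E:=M-\nabla^2f(x),\qquad \mathcal P:=\|E\|_F^2+\tfrac7{16}\lambda^2c .
\]
We start with a version of the least-change property of \eqref{psb} that allows inexact data.

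\begin{lemma}\label{lem:psb}
Let $s\ne0$ and $\rho=-Es+\omega$ with $\|\omega\|\le\|\rho\|/4$. Then \eqref{psb} decreases $\|E\|_F^2$ by at least $\frac7{16}\|\rho\|^2/\|s\|^2$.
\end{lemma}

\begin{proof}
By homogeneity, assume $\|s\|=1$. Put $W(y)=ys^T+sy^T-(y^Ts)ss^T$ and $E'=(I-ss^T)E(I-ss^T)$. Then $E=E'+W(Es)$, and the new error is $E+W(\rho)=E'+W(\omega)$. Each $W(y)$ is orthogonal to $E'$ in the trace inner product, and $\|W(y)\|_F^2=2\|y\|^2-(y^Ts)^2$. The decrease is therefore at least $\|Es\|^2-2\|\omega\|^2\ge(\frac9{16}-\frac2{16})\|\rho\|^2$.
\end{proof}

\subsection{Properties of the rounds and of the curvature test}
In Lemmas \ref{lem:corr}--\ref{lem:nc} we assume that Assumption \ref{asp:basic} holds and that
\begin{align}\label{good-grad}
\text{every gradient call has error at most }\bar\delta .
\end{align}
When $\epsilon_H<\infty$, it then follows from \eqref{tay1} and $\bar\delta\le\nu^2/(4L)$ that
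\begin{align}\label{fd}
\|D(u)-\nabla^2f(x)u\|\le(\nu/2+2L\bar\delta/\nu)\|u\|\le\nu\|u\|.
\end{align}

\begin{lemma}\label{lem:corr}
No call of \textsc{Correct} increases $\mathcal P$, where $\mathcal P$ is evaluated before the possible reset.
\end{lemma}

\begin{proof}
In the while loop, the segment from $x+v/2$ to $x+d/2$ lies within distance $r/2$ of $x$. Since $\lambda\ge2Lr$, we have $\rho=-Es+\omega$ with
\[
\|\omega\|\le\tfrac{Lr}2\|s\|+2\bar\delta\le\tfrac14(\lambda\|s\|+8\bar\delta).
\]
At a correction this gives $\|\omega\|<\|\rho\|/4$, which also forces $s\ne0$. By Lemma \ref{lem:psb}, $\|E\|_F^2$ drops by at least $\frac7{16}\lambda^2$, while $c$ grows by $1$.

At a correction in Algorithm \ref{alg:nc}, \eqref{fd} gives $\|\omega\|\le\nu\le\mu/4<\|\rho\|/4$. Thus $\|E\|_F^2$ drops by at least $\frac7{16}\mu^2\ge\frac7{16}\lambda^2\ell$, while $c$ grows by $\ell$.
\end{proof}

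The next lemma adapts the analysis of \cite{CMO,JMP,MP}. It needs no bound on $E$.

\begin{lemma}\label{lem:round}
Let $x^-$ and $x^+$ be the values of $x$ before and after the while loop of a round. Then
\[
f(x^+)\le f(x^-)-R(\|\bar g\|-2\epsilon).
\]
Moreover, even without \eqref{good-grad},
\begin{align}\label{avg}
\|\bar w-x^+\|\le R,\qquad \Big\|\nabla f(\bar w)-\frac1m\sum_{i=1}^m\nabla f(w^i)\Big\|\le\frac\epsilon2 .
\end{align}
\end{lemma}

\begin{proof}
Consider an accepted trial. Let $v^+=\Pi_r(v-g/\lambda)$ and $\|z\|\le r$. The gradient of the subproblem at $d$ is $g-\rho+\lambda(d-v)$. The first-order optimality conditions for $v^+$ and $d$ give
\begin{align*}
g^T(v^+-z)&\le\tfrac\lambda2\big(\|v-z\|^2-\|v^+-z\|^2-\|v-v^+\|^2\big),\\
(g-\rho)^T(d-v^+)&\le\tfrac\lambda2\big(\|v-v^+\|^2-\|d-v\|^2-\|d-v^+\|^2\big).
\end{align*}
Acceptance means $\|\rho\|\le\frac\lambda2\|d-v\|+8\bar\delta$. As $\|d-v^+\|\le2r$, it follows that
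\[
\rho^T(d-v^+)\le\tfrac\lambda2\big(\|d-v\|^2+\|d-v^+\|^2\big)+16\bar\delta r .
\]
Applying \eqref{tay2} at $x+d/2$ with the steps $\pm d/2$ gives $f(x+d)-f(x)\le g^Td+\bar\delta r+Lr^3/24$. We add these four inequalities and use $17\bar\delta+Lr^2/24\le(\frac{17}{18}+\frac1{24})\epsilon\le\epsilon$ to obtain
\[
f(x+d)-f(x)\le g^Tz+\tfrac\lambda2\big(\|v-z\|^2-\|v^+-z\|^2\big)+\epsilon r .
\]
Rejected trials change neither $x$ nor $v$. Sum over the $m$ accepted trials, starting from $v=0$, and minimize over $z$. Since $mr=R$ and $\lambda r^2/2=\epsilon R$, this proves the first claim.

The points $w^1,\dots,w^m,x^+$ lie on a path of length at most $R$, so each is within distance $R$ of $\bar w$. Apply \eqref{tay1} at $\bar w$ with the steps $w^i-\bar w$ and average. The linear terms cancel, and the remainder is at most $LR^2/2=\epsilon/2$.
\end{proof}

For Algorithm \ref{alg:nc}, write $A=\nabla^2f(x)$ and $S=P^{-1/2}(A+\gamma I)P^{-1/2}$. Before each random draw we fix a unit vector $e$. In Step 1 it is an eigenvector of $E$ for an eigenvalue of largest modulus. In Step 3 it is an eigenvector of $S$ for the smallest eigenvalue. The draw is \emph{favorable} if its inner product with $e$ has modulus at least $\kappa$. By the standard bound for a coordinate of a uniform unit vector, a draw is unfavorable with conditional probability at most $\kappa\sqrt n=p/(3K)$.

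\begin{lemma}\label{lem:nc}
Suppose that all draws in a call of Algorithm \ref{alg:nc} are favorable. If the call returns a vector $u$, then $u^TAu\le-\gamma/2$. If it returns ``none'', then $\lambda_{\min}(A)>-2\gamma$.
\end{lemma}

\begin{proof}
Consider the pass of Step 1 that ends without a correction, and suppose that $\|E\|\ge3\mu$. If $|e^Tu^i|\ge\kappa$, then \eqref{fd} and $\nu\le\kappa\mu$ give $|e^T\rho|\ge3\mu|e^Tu^i|-\nu\ge2\mu|e^Tu^i|$. Since $\|\rho\|\le\mu$, we get $|e^Tu^{i+1}|\ge2|e^Tu^i|$. Hence $|e^Tu^\ell|\ge2^\ell\kappa\ge2$, which is impossible. So $\|E\|<3\mu$ after Step 1.

A vector returned in Step 2 therefore satisfies $u^TAu\le-3\mu\le-\gamma/2$. If Step 3 is reached, then
\begin{align}\label{Pbd}
P\succeq3\mu I,\qquad 0\preceq P-(A+\gamma I)\preceq12\mu I=4\chi^2\gamma I .
\end{align}
In particular, $I-S\succeq0$. Step 3 reads $y^{i+1}=2(I-S)y^i-y^{i-1}+\omega^i$, where $\|\omega^i\|\le2\nu\Gamma/(3\mu)\le\kappa/(2T)$ by \eqref{fd} and $\|y^i\|<\Gamma$. With $U_i$ the Chebyshev polynomials of the second kind,
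\begin{align}\label{cheb}
y^i=U_i(I-S)y^0+\sum_{j=0}^{i-1}U_{i-1-j}(I-S)\omega^j .
\end{align}

Suppose that Step 3 stops at a vector $y$ with $\|y\|\ge\Gamma$. Let $y_+$ be the component of $y$ in the eigenspaces of $S$ with eigenvalues in $[0,1]$. Since $|U_i|\le i+1$ on $[0,1]$, \eqref{cheb} gives $\|y_+\|\le2(T+1)\le\|y\|/(3\chi)$. Put $z=P^{-1/2}y$ and $\alpha=z^T(A+\gamma I)z=\langle y,Sy\rangle$. Then $\alpha\le\|y_+\|^2$, so by \eqref{Pbd},
\[
9\chi^2\alpha\le\|y\|^2=z^TPz\le\alpha+4\chi^2\gamma\|z\|^2 .
\]
As $\chi\ge1$, we obtain $\alpha\le\frac\gamma2\|z\|^2$, that is, $z^TAz\le-\frac\gamma2\|z\|^2$.

Finally, suppose that $\lambda_{\min}(A)\le-2\gamma$, with unit eigenvector $z$. For $y=P^{1/2}z$ we have $\langle y,Sy\rangle\le-\gamma$ and $\|y\|^2\le4\chi^2\gamma$. So the largest eigenvalue $t$ of $I-S$ is at least $1+1/(4\chi^2)$. The numbers $U_i(t)$ are positive and increase with $i$, and
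\[
U_T(t)\ge\big(t+\sqrt{t^2-1}\big)^T\ge\big(1+1/(2\chi)\big)^T\ge2^{T/(2\chi)}.
\]
If Step 3 reaches its last vector, then \eqref{cheb} with $i=T$ shows that the norm of this vector is at least
\[
\frac\kappa2U_T(t)\ge25\chi^2\,2^{T/(4\chi)}\ge25\chi^2\Big(1+\frac T{4\chi}\Big)\ge\Gamma .
\]
Thus ``none'' is not returned.
\end{proof}

The next lemma reduces both upper bounds to one property of \textsc{Move}.

\begin{lemma}\label{lem:master}
Suppose that Assumption \ref{asp:basic} holds and that, for every state and every $\|d\|\le r$, the error $E^+$ after $\textsc{Move}(d)$ satisfies
\begin{align}\label{growth}
\E_\xi[\|E^+\|_F^2]\le\|E\|_F^2+\lambda^2 .
\end{align}
\begin{enumerate}[{\rm (i)}]
\item If \eqref{budget} holds, then $\hat x$ is an $(\epsilon_g,\epsilon_H)$-SSOSP, and it is an $(\epsilon_g,\epsilon_H)$-SOSP with probability at least $1-p$.
\item If $m=\gO(\epsilon^{-a})$ with $a\in[0,1/4]$, then \eqref{budget} holds for all $K\ge C(\epsilon_g^{-3/2-a}+\epsilon_H^{-3-2a}\ln^{5/4}(2n/\epsilon_H))$, with $C$ independent of $n$, $\epsilon_g$ and $\epsilon_H$.
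\end{enumerate}
\end{lemma}

\begin{proof}
We first analyze a modified run, in which every gradient with error above $\bar\delta$ is replaced by the exact gradient. This run satisfies \eqref{good-grad}. By Markov's inequality, it differs from the true run with probability at most $2K(\delta/\bar\delta)^{3/2}=p/3$. It uses at most $K$ random draws, so all of them are favorable with probability at least $1-p/3$.

\emph{The number of moves.} Assume that all draws are favorable. By Lemma \ref{lem:round}, a round with $\|\bar g\|>3\epsilon$ makes $m$ moves and decreases $f$ by at least $\epsilon R=m\epsilon r$. Now consider a round with a walk. Note that $R\le\gamma/(4L)$ and $\epsilon\le\gamma^2/(16L)$. By Lemmas \ref{lem:round} and \ref{lem:nc} and \eqref{tay2}, this round decreases $f$ by at least
\[
-2\epsilon R-\frac{\bar\delta\gamma}L+\frac{\gamma^3}{4L^2}-\frac{\gamma^3}{6L^2}\ge\Big(\frac1{12}-\frac1{32}-\frac1{288}\Big)\frac{\gamma^3}{L^2}\ge\frac{\gamma^3}{21L^2}.
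\]
It makes at most $m+1+\gamma/(Lr)\le3\gamma/(2Lr)$ moves, so the decrease per move is at least $2\gamma^2r/(63L)\ge\epsilon r/2$. We count a walk that is cut off by the budget as if it were completed. Only the last round can be of neither kind, and it then has at most $m$ moves. Hence there are at most $2\Delta/(\epsilon r)+m=N$ moves and at most $J$ calls of Algorithm \ref{alg:nc}.

\emph{The number of resets.} Here we do not condition on the draws. The resets divide the run into \emph{epochs}. An epoch is \emph{short} if it ends with a reset before $b$ moves have been made in it. Given the history before an epoch, $\mathcal P$ starts with mean at most $\sigma^2$. By Lemma \ref{lem:corr} and \eqref{growth}, $\mathcal P$ minus $\lambda^2$ times the number of moves is a supermartingale within the epoch. Stop it at the $b$th move, just before the reset, or at the end of the run, whichever comes first. At this bounded stopping time, $\E[\mathcal P]\le\sigma^2+b\lambda^2\le2b\lambda^2$. In a short epoch the stopped value of $\mathcal P$ is at least $\frac7{16}\cdot20b\lambda^2$. So each epoch is short with conditional probability at most $8/35<1/4$.

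Let $k=\lceil2N/b+8\ln(3/p)\rceil$. By the Azuma--Hoeffding inequality, with probability at least $1-e^{-k/8}\ge1-p/3$, fewer than $k/2$ of the first $k$ epochs are short.

\emph{The number of iterations.} Let $\mathcal E$ be the event that this happens, that all draws are favorable, and that the two runs agree. Then $\Pr(\mathcal E)\ge1-p$. On $\mathcal E$ there are fewer than $k$ resets, since otherwise there would be more than $kb/2\ge N$ moves. The counter stays below $20b+\ell\le21b$ in each epoch, so its increments total at most
\[
21bk\le42N+504\,b\ln(4K).
\]
These increments bound the number of iterations spent on rejected trials and on restarted passes of Step 1. The other iterations are the initialization, the moves, and at most $\ell+T$ evaluations of $D$ per curvature test. The total is at most $1+43N+504\,b\ln(4K)+J(\ell+T)$, which is less than $K$ by \eqref{budget}.

Hence on $\mathcal E$ the method returns some $\bar w$. By \eqref{avg} and Lemma \ref{lem:nc},
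\[
\|\nabla f(\hat x)\|\le\tfrac72\epsilon+\bar\delta\le\epsilon_g,\qquad \lambda_{\min}(\nabla^2f(\hat x))\ge-2\gamma-LR\ge-\tfrac94\gamma\ge-\epsilon_H .
\]

\emph{The moments.} Let $Z$ be the largest gradient error in the true run. Then $\E[Z^{3/2}]\le2K\delta^{3/2}\le\bar\delta^{3/2}$. By \eqref{avg}, every outcome satisfies $\|\nabla f(\hat x)\|\le\frac72\epsilon+Z+\|\nabla f(x^0)\|\mathbf 1_{\mathcal E^c}$. Minkowski's inequality and \eqref{budget} give
\[
\E[\|\nabla f(\hat x)\|^{3/2}]^{2/3}\le\frac72\epsilon+\frac\epsilon{18}+\frac{\|\nabla f(x^0)\|}{4K^2}\le4\epsilon\le\epsilon_g .
\]
If $\epsilon_H<\infty$, every outcome also satisfies $\|\nabla^2f(\hat x)\|\le\|\nabla^2f(x^0)\|+LKr\le2K\gamma$. Therefore
\[
\E[\lambda_{\min}(\nabla^2f(\hat x))^3]\ge-(9\gamma/4)^3-p(2K\gamma)^3\ge-27\gamma^3=-\epsilon_H^3 .
\]
This proves (i).

For (ii), we have $N=\gO(\epsilon^{-3/2-a})$ and $b=\gO(\epsilon^{-1}+\ell)$, and the last two terms of \eqref{budget} are $\gO(\epsilon^{-1/2})$. By Young's inequality,
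\[
506\,b\ln(4K)=\gO(\epsilon^{-1}K^{1/3}+\ell K^{1/5})\le K/2+\gO(\epsilon^{-3/2}+\ell^{5/4}).
\]
This settles the case $\epsilon_H=\infty$. Otherwise, $\lambda=\gO(\epsilon^{1/2-2a})=\gO(\gamma^{1-4a})$, so $\chi=\gO(\gamma^{-2a}\ell^{1/4})$. For $K\ge1/\gamma$ it follows that $T=\gO(\chi\ell)$ and $J(\ell+T)=\gO(\gamma^{-3-2a}\ell^{5/4})$. Thus \eqref{budget} holds once $K$ exceeds a constant multiple of $\epsilon^{-3/2-a}+\gamma^{-3-2a}\ell^{5/4}$. Since $\epsilon^{-1}=\gO(\epsilon_g^{-1}+\epsilon_H^{-2})$ and $\ell=\gO(\ln(2nK))$, claim (ii) follows.
\end{proof}

\subsection{Proof of the main result in Section \ref{sec:pm}}\label{subsec:pm}
\begin{proof}[Proof of Theorem \ref{th:pm}]
The update \eqref{upd-pm} gives
\[
E^+=(1-\theta)\big(E+\nabla^2f(x)-\nabla^2f(x+d)\big)+\theta\big(H(x+d;\xi)-\nabla^2f(x+d)\big).
\]
The last term has mean zero. By Assumption \ref{asp:basic} and the convexity of $t\mapsto t^2$,
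\[
\E_\xi[\|E^+\|_F^2]\le\big((1-\theta)\|E\|_F+L_Fr\big)^2+\theta^2\sigma^2\le\|E\|_F^2+\frac{L_F^2r^2}\theta+\theta^2\sigma^2 .
\]
The two lower bounds on $m$ in \eqref{par-pm} say that $2L_Fr\le\lambda$ and $8\sigma L_F^2r^2\le\lambda^3$. Hence $L_F^2r^2/\theta=L_F^2r^2\max\{1,2\sigma/\lambda\}\le\lambda^2/4$. Also $\theta^2\sigma^2\le\lambda^2/4$. So \eqref{growth} holds, and Lemma \ref{lem:master} with $a=1/16$ completes the proof.
\end{proof}

\begin{remark}\label{rem:free}
To obtain Remark \ref{rem:pm}(iii), take $\ell=1$ and $\bar\delta=\epsilon/18$, and replace Algorithm \ref{alg:nc} by the following test. From $T=\gO((1+\sigma^2\gamma^{-2})\ln(2K))$ Hessian samples at $x$, one per iteration, form the geometric median of means $\hat A$. It satisfies $\|\hat A-\nabla^2f(x)\|_F\le\gamma/2$ with probability at least $1-p/(3K)$ \cite{Min}. Return a unit eigenvector for $\lambda_{\min}(\hat A)$ if $\lambda_{\min}(\hat A)\le-\gamma$, and ``none'' otherwise. On the stated event the conclusions of Lemma \ref{lem:nc} hold. The proof of Lemma \ref{lem:master} then applies with $J(\ell+T)=\gO(\epsilon_H^{-5}\ln(2K))$.
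\end{remark}

\subsection{Proof of the main result in Section \ref{sec:rm}}\label{subsec:rm}
\begin{proof}[Proof of Theorem \ref{th:rm}]
Under \eqref{upd-rm}, $E^+-E$ equals $H(x+d;\xi)-H(x;\xi)$ minus its mean. Therefore $\E_\xi[\|E^+\|_F^2]\le\|E\|_F^2+L_H^2r^2$. Since $m^3\ge L_H/L$ implies $L_Hr\le\lambda$, condition \eqref{growth} holds. Apply Lemma \ref{lem:master} with $a=0$.
\end{proof}

\subsection{Proof of the main result in Section \ref{sec:lb}}\label{subsec:lb}
The symbols introduced in this subsection are unrelated to the parameters of Algorithm \ref{alg:main}. Constants written as $C$, $C_i$ or hidden in $\gO(\cdot)$ are absolute.

The hard function is a chain of $N$ links. Each link contains a quadratic block that takes about $m$ gradient calls to cross. The blocks are switched on in stages of $w:=m^5$, each stage by a coordinate that has to travel a distance of order $w$.

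Let $m$ be a large integer and $N$ a multiple of $w$. Fix smooth nondecreasing functions $\Psi$ and $\phi$ such that $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[1,\infty)$, $\phi(t)=t$ for $t\le1$, and $\phi$ is constant on $[2,\infty)$. Let $\Phi(t)=10(2+\arctan t)$. Then $\Phi>0$, $\Phi'>0$, and $\Phi'\ge2$ on $[-2,2]$.

Let $\beta,\beta'\ge1$ be absolute constants, to be chosen in Lemma \ref{lem:grad}. Put $\Lambda=\beta'w$, and let $B$ be $\beta m^2$ times the Laplacian of the path on $3m$ vertices. Then $B$ is tridiagonal, $\|B\|\le4\beta m^2$, and its kernel is spanned by $e=(3m)^{-1/2}(1,\dots,1)^T$. Its other eigenvalues are at least $4\beta m^2\sin^2(\pi/(6m))\ge4\beta/9$. Define $a,b\in\R^{3m}$ by
\[
a_k=\frac{2\sqrt{3m}}{m(m+1)}\max\{m+1-k,0\},\qquad b_k=a_{3m+1-k}.
\]
These vectors are supported on the first and on the last $m$ coordinates, respectively. They satisfy
\[
a^Te=b^Te=1,\qquad \|a\|^2=\|b\|^2\le12,\qquad a^TBa=b^TBb\le12\beta .
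\]

The variables are $y_j\in\R$ and $z_j\in\R^{3m}$ for $1\le j\le N$, and $y_0:=\Lambda+1$ is a constant. For $0\le i<N/w$, \emph{stage} $i$ consists of the indices $iw<j\le(i+1)w$. Set $t_j=\Lambda$ for $j\in\{0,w,\dots,N-w\}$ and $t_j=0$ otherwise. Define
\begin{align*}
h(t)&=-\Big(\frac{t^2}2+t\Big)\Psi(t)\Big(1-\Psi\Big(\frac t{4\Lambda}\Big)\Big),\qquad Q(z)=m^7\phi\Big(\frac{z^TBz}{2m^7}\Big),\\
F_0&=-\sum_{j=1}^N\Psi(y_{j-1}-t_{j-1})\big[\Phi(a^Tz_j)+\Psi(b^Tz_j)\Phi(y_j)\big]+\sum_{i=1}^{N/w-1}h(y_{iw}),\\
F_j&=\Psi(y_{iw}/\Lambda)\,Q(z_j)\qquad\text{for $j$ in stage $i$},\\
F&=\sum_{j=0}^NF_j,\qquad \cF=\tfrac12\|(y,z)\|^2+F .
\end{align*}
The $j$th term of the first sum in $F_0$ is called \emph{link} $j$.

\begin{lemma}\label{lem:grad}
There are absolute constants $\beta,\beta',m_0$ such that, for $m\ge m_0$, the inequality $\|\nabla\cF(y,z)\|\le1/4$ implies $y_N\ge1$.
\end{lemma}

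\begin{proof}
Put $g_j=\nabla_{z_j}\cF$. Differentiation gives
\begin{align}\label{block}
(I+c_jB)z_j=\alpha_ja+\alpha_j'b+g_j,
\end{align}
where, for $j$ in stage $i$,
\begin{gather*}
c_j=\Psi(y_{iw}/\Lambda)\,\phi'\big(z_j^TBz_j/(2m^7)\big),\qquad \alpha_j=\Psi(y_{j-1}-t_{j-1})\Phi'(a^Tz_j),\\
\alpha_j'=\Psi(y_{j-1}-t_{j-1})\Psi'(b^Tz_j)\Phi(y_j).
\end{gather*}
All three coefficients are nonnegative. The right-hand side of \eqref{block} has norm at most a constant $C_1$ that does not depend on $\beta$ or $\beta'$. We choose $\beta=16C_1$, where we may assume $C_1\ge1$.

By \eqref{block}, $\|z_j\|\le C_1$. For large $m$ this gives $z_j^TBz_j\le2m^7$, so $Q(z_j)=\frac12z_j^TBz_j$ and $c_j=\Psi(y_{iw}/\Lambda)$. The matrix $(I+c_jB)^{-1}$ is a contraction that commutes with $B$, so \eqref{block} also gives $\|B^{1/2}z_j\|\le C(1+m\|g_j\|)$. Since $\sum_j\|g_j\|^2\le1$, the sum of $Q(z_j)$ over a stage is at most $C(w+m^2)\le C_2w$, with $C_2$ independent of $\beta'$. We choose $\beta'\ge4C_2\max\Psi'$. Then the derivative of $\sum_{j\ge1}F_j$ with respect to any $y_k$ is at most $1/4$.

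We now show by induction that $y_j\ge t_j+1$ for all $j$. This holds for $j=0$. Suppose that it holds for all indices below $j$. Then $c_j=1$ and $\Psi(y_{j-1}-t_{j-1})=1$. Let $\bar z=e^Tz_j$. By \eqref{block} and the spectral gap of $B$, we have $\|z_j-\bar ze\|\le9C_1/(4\beta)=9/64$. So $a^Tz_j$ and $b^Tz_j$ are within $1/2$ of $\bar z$. Taking the inner product of \eqref{block} with $e$ gives $\bar z\ge\Phi'(a^Tz_j)-\frac14\ge-\frac14$. If $\bar z<\frac32$, then $|a^Tz_j|\le2$, and hence $\bar z\ge\frac74$, a contradiction. Therefore $\bar z\ge\frac32$ and $b^Tz_j\ge1$.

Link $j+1$, if present, is nonincreasing in $y_j$. Consequently
\[
\partial_{y_j}\cF\le y_j-\Phi'(y_j)+\mathbf 1_{\{t_j=\Lambda\}}h'(y_j)+\tfrac14 .
\]
If $y_j\le1$, then $h'(y_j)\le0$ and $y_j-\Phi'(y_j)\le-1$. If $t_j=\Lambda$ and $1\le y_j\le\Lambda+1$, then $y_j+h'(y_j)=-1$. In both cases $\partial_{y_j}\cF\le-\frac34$, contrary to the hypothesis. Thus $y_j\ge t_j+1$.
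\end{proof}

For a smooth function $g$, write $\|\nabla^3g\|_*=\sup_{\|u\|=1}\|\nabla^3g[u]\|_F$. A uniform bound on this quantity is a Lipschitz constant of $\nabla^2g$ in the Frobenius norm. For a sum of functions of disjoint groups of variables, it is at most the largest of the individual values.

\begin{lemma}\label{lem:reg}
The function $F$ and its derivatives up to order three are bounded by a constant that depends only on $m$ and $N$. Moreover, $\cF(0)\le0$, and everywhere
\[
\cF\ge-CN,\qquad \|\nabla^3F\|_*\le C,\qquad \|\nabla^2F_j\|_F\le Cm^{5/2}\quad(j\ge1).
\]
\end{lemma}

\begin{proof}
We have $\cF(0)=-\Phi(0)<0$. The links are uniformly bounded, $F_j\ge0$ for $j\ge1$, and $t^2/2+h(t)\ge-4\Lambda$. Since $\Lambda N/w=\beta'N$, this gives $\cF\ge-CN$.

Each link is a translate of a fixed function with bounded derivatives, applied to linear forms of bounded norm. The odd links involve disjoint variables, and so do the even links. The function $h$ has compact support, and $|h'''|\le C$. Hence $\|\nabla^3F_0\|_*\le C$.

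The derivatives of $Q$ vanish unless $z^TBz\le4m^7$, and in that case $\|Bz\|^2\le\|B\|\,z^TBz\le Cm^9$. Also $\|B\|_F\le Cm^{5/2}$. We have $\nabla Q=\phi'Bz$ and
\begin{align*}
\nabla^2Q&=\phi'B+m^{-7}\phi''\,Bzz^TB,\\
\nabla^3Q[u]&=m^{-7}\phi''\big((z^TBu)B+Buz^TB+Bzu^TB\big)+m^{-14}\phi'''\,(z^TBu)Bzz^TB .
\end{align*}
It follows that $|Q|\le Cm^7$, $\|\nabla Q\|\le Cm^{9/2}$, $\|\nabla^2Q\|_F\le Cm^{5/2}$ and $\|\nabla^3Q\|_*\le C$. Together with $\Lambda\ge m^5$, this proves the boundedness claim and the bound on $\nabla^2F_j$.

Let $\bar Q$ be the sum of $Q(z_j)$ over the $m^5$ indices of stage $i$. Then $|\bar Q|\le Cm^{12}$, $\|\nabla\bar Q\|\le Cm^7$, $\|\nabla^2\bar Q\|_F\le Cm^5$ and $\|\nabla^3\bar Q\|_*\le C$. By the product rule,
\[
\big\|\nabla^3\big(\Psi(y_{iw}/\Lambda)\bar Q\big)\big\|_*\le C\Big(1+\frac{m^5}\Lambda+\frac{m^7}{\Lambda^2}+\frac{m^{12}}{\Lambda^3}\Big)\le C .
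\]
These terms involve disjoint variables for different stages, so $\|\nabla^3F\|_*\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lb}]
We first treat a normalized problem, with an arbitrary smallest gradient accuracy $\delta_1>0$, and rescale at the end.

\emph{The function.} Let $d=(3m+1)N$, and let $U\in\R^{n\times d}$ be a uniformly random matrix with orthonormal columns. We identify $U^Tx$ with $(y,z)$ and define
\[
\omega(x)=1-\Psi\Big(\frac{\|x\|^2}{2n^{2/3}}\Big),\qquad f_j(x)=\omega(x)F_j(U^Tx),\qquad f(x)=\frac12\|x\|^2+\sum_{j=0}^Nf_j(x).
\]
The quantities $\|\nabla\omega\|$, $\|\nabla^2\omega\|_F$ and $\|\nabla^3\omega\|_*$ are all $\gO(n^{-1/6})$. For large $n$, Lemma \ref{lem:reg} therefore gives $\|\nabla^3f\|_*\le C$, and $\|\nabla^2f_j\|_F\le Cm^{5/2}$ for $j\ge1$.

If $\|x\|\le n^{1/3}$, then $f(x)\ge\cF(U^Tx)$ and $U^T\nabla f(x)=\nabla\cF(U^Tx)$. If $\|x\|>n^{1/3}$ and $n$ is large, then $f(x)\ge0$ and $\|\nabla f(x)\|\ge1$. Hence $f(0)-\inf f\le CN$, and by Lemma \ref{lem:grad},
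\begin{align}\label{must}
\|\nabla f(x)\|\le\tfrac14\quad\Longrightarrow\quad\|x\|\le n^{1/3}\ \text{ and }\ y_N\ge1 .
\end{align}

\emph{The oracles.} Let $v$ be obtained from $U^Tx$ by setting all entries of modulus at most $\tau$ to zero. For $\delta\ge\delta_1$ define
\[
G_\delta(x)=x+F(v)\nabla\omega(x)+\omega(x)U\nabla F(v),
\]
and for $\delta<\delta_1$ let $G_\delta=\nabla f$. By Lemma \ref{lem:reg}, we can choose $\tau<1/(2\sqrt{3m})$, independently of $n$, so that the error is at most $\delta_1$.

A Hessian sample $\xi=(\xi_i)$ has one independent component for each stage. This component takes each of the values $1,\dots,w$ with probability $1/(mw)$, and is $0$ otherwise. Let $i=i(x)$ be the largest $i<N/w$ with $y_{iw}>1/2$, and put
\[
H(x;\xi)=\nabla^2f(x)+\sum_{l=1}^w\big(mw\mathbf 1_{\{\xi_i=l\}}-1\big)\nabla^2f_{iw+l}(x).
\]
This oracle is unbiased. Its error has Frobenius norm at most $Cm^{15/2}(1+m\mathbf 1_{\{\xi_i\ne0\}})$, and $\Pr(\xi_i\ne0)=1/m$. Hence
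\begin{align}\label{noise}
\E_\xi[\|H(x;\xi)-\nabla^2f(x)\|_F^q]^{1/q}\le Cm^{17/2-1/q}.
\end{align}
The terms $f_j$ of the stages after $i$ vanish near $x$, so
\begin{align}\label{Hform}
H(x;\xi)=I+\sum_{j=0}^{iw}\nabla^2f_j(x)+mw\mathbf 1_{\{\xi_i\ne0\}}\nabla^2f_{iw+\xi_i}(x).
\end{align}

\emph{An ideal run.} Split the coordinates into an ordered list of \emph{items}. For $j=1,\dots,N$ in turn, list the first $m$ coordinates of $z_j$ as one item, then each of the $m$ middle coordinates separately, then the last $m$ coordinates as one item, and then $y_j$. There are $N(m+3)$ items.

The ideal run keeps a set $\mathcal I$ of revealed coordinates, initially empty. Let $U_{\mathcal I}$ be $U$ with the columns outside $\mathcal I$ replaced by zero. At each oracle call, we add to $\mathcal I$ the first item that is not yet revealed. At a Hessian call, we then compute $i=i(x)$ from $U_{\mathcal I}$, and if $\xi_i\ne0$ we also add the whole block $z_{iw+\xi_i}$. The call is answered by the formulas above, with $U_{\mathcal I}$ in place of $U$. Thus $\mathcal I$ is always an initial segment of the list together with some whole blocks. In particular, if $y_j$ is revealed, then so are all earlier items.

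Call a point $x$ \emph{typical} if $\|x\|>2n^{1/3}$, or if every entry of $U^Tx$ that is unrevealed when $x$ is chosen has modulus at most $\tau$. We claim that the ideal and the true answers agree at a typical query. This is clear if $\|x\|>2n^{1/3}$, since $\omega$ then vanishes nearby, and also if everything is revealed. Otherwise, let $y_k$ be the first $y$-coordinate that is unrevealed before the call.
\begin{itemize}
\item The links $j>k$ and the terms $h(y_j)$ with $j\ge k$ vanish near each of $U^Tx$, $U_{\mathcal I}^Tx$ and $v$. The links and the terms $h(y_j)$ with $j<k$ involve only revealed coordinates.
\item If $z_k$ was wholly revealed before the call, then $y_k$ is the next item. If not, its last $m$ coordinates were unrevealed, so $|b^Tz_k|\le\tau\sqrt{3m}<1/2$. Link $k$ then depends locally only on $y_{k-1}$ and the first item of $z_k$. In both cases, link $k$ depends locally only on coordinates in the updated set $\mathcal I$.
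\item The vector $v$ is the same for $U$ and for $U_{\mathcal I}$, and it is supported on the coordinates revealed before the call. Every block other than $z_k$ is wholly revealed or wholly unrevealed. Since $B$ is tridiagonal and $\Psi'(0)=0$, each $\nabla F_j(v)$ with $j\ge1$ is supported on the updated set $\mathcal I$.
\item The index $i=i(x)$ is the same for $U$ and for $U_{\mathcal I}$, and $iw<k$. So every term $f_j$ with $j\ge1$ that occurs in \eqref{Hform} involves only coordinates in the updated set $\mathcal I$.
\end{itemize}
The first three observations prove the claim for $G_\delta$. The first, second and fourth prove it for $H$.

\emph{Counting.} Let the algorithm make at most $K\le Nm/12$ calls. In the ideal run, each query and the output are functions of the algorithm's seed, the samples, and the columns revealed so far. Given these, an unrevealed column $u$ is uniform on the unit sphere of a subspace of dimension at least $n-d$. For $\|x\|\le2n^{1/3}$, Chebyshev's inequality gives
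\[
\Pr(|u^Tx|>\tau)\le\frac{4n^{2/3}}{\tau^2(n-d)}.
\]
Take a union bound over the $d$ columns and the at most $K+1$ points. For large $n$, all queries and the output are typical with probability at least $3/4$. The true run then coincides with the ideal run.

In the ideal run, a Hessian call reads one component of one sample. If this component was read before, it reveals no new block. Otherwise it is independent of the past, and is nonzero with probability $1/m$. Each call therefore reveals at most $1+(m+2)/m\le3$ items in expectation. The coordinate $y_N$ is revealed only if all $N(m+3)$ items are. By Markov's inequality, this has probability at most $1/4$.

So, with probability at least $1/2$, the true output $\hat x$ is typical and $y_N$ is unrevealed. By \eqref{must}, $\|\nabla f(\hat x)\|>1/4$ on this event. Since the bound holds on average over $U$, it holds for some fixed $U$.

\emph{Scaling.} Let $C_0$ be an absolute constant that can serve as $C$ in $\|\nabla^3f\|_*\le C$, in $f(0)-\inf f\le CN$, and in \eqref{noise}. Put $s=(8C_0\epsilon_g/L_F)^{1/2}$, replace $f$ by $x\mapsto C_0^{-1}L_Fs^3f(x/s)$, and rescale the oracles accordingly. Gradients are multiplied by $8\epsilon_g$, so the threshold $1/4$ becomes $2\epsilon_g$, and we take $\delta_1=\delta_0/(8\epsilon_g)$. The new Hessian is $L_F$-Lipschitz in both norms. The initial gap is at most $L_Fs^3N$, and the bound \eqref{noise} becomes $L_Fs\,m^{17/2-1/q}$. Choose
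\[
m=\bigg\lfloor\Big(\frac\sigma{L_Fs}\Big)^{2q/(17q-2)}\bigg\rfloor,\qquad N=m^5\Big\lfloor\frac\Delta{L_Fs^3m^5}\Big\rfloor .
\]
The requirements on the gap and on the noise then hold. As $\epsilon_g\to0$, $m$ tends to infinity, and $m^5$ grows at most like $\epsilon_g^{-5/16}$, while $s^{-3}$ grows like $\epsilon_g^{-3/2}$. For small $\epsilon_g$ we thus have $m\ge m_0$, and each rounding loses at most a factor of $2$. Hence $Nm/12$ is at least the number of calls in the theorem, for a suitable absolute constant $c_0$.

Finally, $\E[\|\nabla f(\hat x)\|^{3/2}]\ge\frac12(2\epsilon_g)^{3/2}>\epsilon_g^{3/2}$, which proves the last assertion.
\end{proof}

\end{document}
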